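\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title[High-dimensional OU processes with mixed effects]{Minimax estimation for the population drift of high-dimensional Ornstein--Uhlenbeck processes with mixed effects}
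\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study estimation of the mean drift matrix from $N$ independent $d$-dimensional Ornstein--Uhlenbeck paths on a fixed interval, where each path has its own random drift matrix with an unknown distribution.
The difficulty is decided by the initial values.
In high dimensions, the minimax squared error for a sparse mean is that for a common drift multiplied by $(\log N/\log\log N)^{2}$ if the initial values are randomised, and by $(\log N/\log\log N)^{4}$ if they are zero.
If the paths are stationary, then $d^{\Theta(\log(1/\epsilon))}$ paths are necessary and sufficient for accuracy $\epsilon$, even for one element of a diagonal mean.
\end{abstract}

\maketitle

\section{Introduction}

Longitudinal studies follow many individuals for a short time, and they often record many variables for each of them.
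\citet{nakakita} models such data as $N$ independent and identically distributed (i.i.d.) paths of a $d$-dimensional Ornstein--Uhlenbeck (OU) process on a fixed interval.
When the drift matrix has $s$ non-zero elements and $N$ is large relative to $d$, Lasso and Slope attain the minimax squared error $s\log(ed^{2}/s)/N$.
This is the rate for one ergodic path of length $N$, and it holds whether or not the paths start in equilibrium.
The theory requires all individuals to share one drift matrix.
In the applications behind it, such as population pharmacokinetics, they do not, and that paper names high-dimensional mixed-effects models as an open direction.

This study treats mixed effects without a model for their distribution.
Individual $i$ has its own drift matrix $A_{i}$, drawn from an unknown law on matrices of bounded operator norm, and the target is the \emph{population drift} $\bar A=\E[A_{i}]$.
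Only $\bar A$ is assumed sparse.
The deviations $A_{i}-\bar A$ may be dense and as large as $\bar A$ itself.
Since the interval is fixed, no $A_{i}$ can be estimated consistently, and averaging individual estimates is not a remedy.

Our main contribution is to determine the cost of this heterogeneity for three basic ways of starting the paths (Theorem \ref{thm:main}).
Write $\ell_{N}=\log N/\log\log N$.
\begin{enumerate}
\item If the initial values are standard Gaussian and independent of the drifts, the minimax squared error in high dimensions is of exact order $\ell_{N}^{2}\,s\log(ed^{2}/s)/N$.
\item If all paths start at zero, it is of exact order $\ell_{N}^{4}\,s\log(ed^{2}/s)/N$.
\item If each path starts in its own equilibrium, the minimax elementwise error is $N^{-\Theta(1/\log d)}$ up to constant factors.
The lower bound holds even if all individuals mix at a uniform exponential rate, $\bar A$ is diagonal, and the interval has length $d^{1/4}$.
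\end{enumerate}
In the first two cases, arbitrary heterogeneity is almost free, and about $\log d$ paths estimate every element of $\bar A$ to a given accuracy.
In the third, no estimator is uniformly consistent when $N$ is polynomial in $d$.
Thus the equivalence of stationary and non-stationary observations breaks down under mixed effects, and it is the stationary case that is hard.

On the technical side, the lower bounds for (1) and (2) conceal small linear systems among the $d$ coordinates, at places that vary between individuals.
These systems cancel the visible effect of an element of $\bar A$ except near time zero.
The lower bound for (3) reverses time in a feed-forward system.
Reversal preserves the information in the data, but it turns the drift into a rational function of the parameter that is hard to estimate.
The upper bound for (3) recovers the drift, through non-commutative polynomials, from two matrices that can be read off any short piece of a path.

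\subsection{Literature reviews}
Sparse estimation of a common OU drift from one ergodic path is studied by \citet{gaiffas}, \citet{ciolek}, and \citet{dexheimer}, and under discrete sampling by \citet{jeszka}.
\citet{tu} analyse least squares for many trajectories of one linear system.
The work closest to ours is \citet{nakakita}, whose model has a degenerate law of $A_{i}$.

For mixed-effects diffusions on a fixed interval, \citet{delattre}, \citet{ruse}, and \citet{masuda} assume a parametric law for the random effects.
\citet{comte} estimate the density of a scalar random effect with a growing interval.
The dimension is fixed in all these studies.

In discrete time, \citet{pesaransmith} show that pooling heterogeneous dynamic panels is inconsistent.
The mean coefficient in a short panel may fail to be identified \citep{chamberlain,lee}.
For scalar autoregressions, \citet{robinson} and \citet{pesaranyang} estimate its moments by \emph{assuming} stationarity; our result shows that this assumption has the opposite effect in high dimensions.
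High-dimensional multi-subject methods include penalised fits of individual autoregressions \citep{fisher} and linear mixed models for graphical models \citep{yue}.
We know of no earlier minimax result for the mean of a random drift matrix in growing dimension.

Several of our tools are borrowed.
Polynomial extrapolation to time zero is used to learn quantum generators by \citet{franca}.
Lower bounds by moment matching are due to \citet{lepski} and \citet{cailow}, and the second-moment calculation for mixtures is that of \citet{ingster}.
Matched moments are combined with a hidden random direction in \citet{diakonikolas}.
Time reversal of linear systems is classical \citep{anderson}.
The two matrices in our stationary estimator are equivalent to the coefficients of the second-order equation of a Gaussian reciprocal process \citep{krener}.

\subsection{Notation}
For a matrix or vector $M$, we write $M^{(j,k)}$ or $M^{(j)}$ for its elements, $\|M\|_{0}$ for the number of non-zero ones, $\|M\|_{2}$ and $\|M\|_{\infty}$ for the elementwise $\ell^{2}$- and $\ell^{\infty}$-norms, $\|M\|_{\op}$ for the operator norm, and $M^{\ast}$ for the conjugate transpose.
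For functions on $[0,T]$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{L^{2}}$ are the $L^{2}$ inner product and norm.
For a random variable, vector, or matrix $Z$, we set $\|Z\|_{(p)}=(\E\|Z\|_{2}^{p})^{1/p}$.

Unless stated otherwise, positive constants $c,C,c_{1},C_{1},\dots$ depend only on the parameters $T$, $L$, $\alpha$, and $\gamma$ introduced below, and never on $N$, $d$, or $s$.
Constants without subscripts may change between occurrences.

\subsection{Paper organization}
Section \ref{sec:setup} defines the model and the estimators.
Section \ref{sec:results} states the upper and lower bounds, and Section \ref{sec:conclusion} discusses what remains open.
The proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

We observe continuously the $d$-dimensional solutions of
\begin{equation}\label{eq:model}
\diff x_{i}(t)=A_{i}x_{i}(t)\diff t+\diff w_{i}(t),\quad x_{i}(0)=\xi_{i},\quad t\in[0,T],\quad i=1,\dots,N.
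\end{equation}
Here the $w_{i}$ are independent standard Wiener processes, and the pairs $(A_{i},\xi_{i})$ are i.i.d.\ and independent of them.
The matrices $A_{i}$ are unobserved and their law $\Pi$ is unknown.
We wish to estimate $\bar A=\int A\,\Pi(\mathrm{d}A)$.

The pooled likelihood aims at the wrong matrix.
With $G_{i}=\int_{0}^{T}x_{i}(t)x_{i}(t)^{\top}\diff t$, its maximiser converges to $\E[A_{i}G_{i}]\E[G_{i}]^{-1}$ as $N\to\infty$, which gives too much weight to the less stable individuals.
We use moments extrapolated to time zero instead.

For $m\ge1$ and $h>0$, define
\begin{equation*}
\phi_{m,h}(t)=\frac{1}{h}\sum_{k=0}^{m-1}(2k+1)P_{k}(1-2t/h),\quad t\in[0,h],
\end{equation*}
and $\phi_{m,h}=0$ elsewhere, where $P_{k}$ is the Legendre polynomial with $P_{k}(1)=1$.
By orthogonality and the bound $|P_{k}|\le1$ on $[-1,1]$,
\begin{equation}\label{eq:kernel}
\int_{0}^{h}\phi_{m,h}f\diff t=f(0)\ \text{ for polynomials $f$ of degree $<m$},\qquad
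\int_{0}^{h}\phi_{m,h}^{2}\diff t=\phi_{m,h}(0)=\max|\phi_{m,h}|=\frac{m^{2}}{h}.
\end{equation}
With $\phi=\phi_{m,T/2}$, we form two matrix-valued statistics from each path:
\begin{equation*}
Y_{i,1}=\left(\int_{0}^{T}\phi(t)\diff x_{i}(t)\right)\xi_{i}^{\top},\qquad
Y_{i,2}=\int_{0}^{T}\diff x_{i}(t)\left(\int_{0}^{t}\phi(t-t')\phi(t')\diff x_{i}(t')\right)^{\top}.
\end{equation*}
The first is for randomised initial values and the second for zero initial values.
For $\nu\in\{1,2\}$, let $\bar Y_{\nu}=N^{-1}\sum_{i=1}^{N}Y_{i,\nu}$, and define the Lasso-type estimator
\begin{equation*}
\hat A_{\nu}=\argmin_{A\in\R^{d\times d}}\left\{\frac12\|A-\bar Y_{\nu}\|_{2}^{2}+\lambda\sum_{j,k}|A^{(j,k)}|\right\}.
\end{equation*}
It is computed by soft-thresholding the elements of $\bar Y_{\nu}$ at level $\lambda$.
The estimator for stationary paths is constructed in Appendix \ref{app:upper}.

\section{Theoretical results}\label{sec:results}

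\subsection{Assumptions}
Fix $0<\alpha<L$.
Let $\calP(s)$ be the set of laws $\Pi$ such that $\|A_{i}\|_{\op}\le L$ almost surely and $\|\bar A\|_{0}\le s$.
Let $\calP_{\alpha}(s)$ be the subset on which also $A_{i}+A_{i}^{\top}\preceq-2\alpha I$ almost surely; it is non-empty for $s\ge d$.
On $\calP_{\alpha}(s)$ we have $\|e^{tA_{i}}\|_{\op}\le e^{-\alpha t}$, so each individual is ergodic with stationary covariance
\begin{equation*}
\Sigma(A_{i})=\int_{0}^{\infty}e^{tA_{i}}e^{tA_{i}^{\top}}\diff t,\qquad \|\Sigma(A_{i})\|_{\op}\le\frac{1}{2\alpha}.
\end{equation*}
We consider three alternative assumptions on the initial values.

\begin{assumption}[randomised start]\label{as:random}
$\xi_{i}\sim\calN(0,I)$, independently of $A_{i}$.
\end{assumption}
\begin{assumption}[zero start]\label{as:zero}
$\xi_{i}=0$.
\end{assumption}
\begin{assumption}[stationary start]\label{as:stat}
Given $A_{i}$, $\xi_{i}\sim\calN(0,\Sigma(A_{i}))$.
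\end{assumption}

\subsection{Upper bounds for errors}
Recall that $\ell_{N}=\log N/\log\log N$.

\begin{proposition}\label{prop:upper}
Suppose that Assumption $\nu$ holds, where $\nu\in\{1,2\}$.
Let $N\ge16$ and $m=\lceil\ell_{N}\rceil$.
There is a constant $C_{0}$ with the following properties.
If $1\le s\le d^{2}$, $\log(ed^{2}/s)\le N$, and $\lambda\ge C_{0}\ell_{N}^{\nu}\sqrt{\log(ed^{2}/s)/N}$, then
\begin{equation*}
\sup_{\Pi\in\calP(s)}\E\|\hat A_{\nu}-\bar A\|_{2}^{2}\le5s\lambda^{2}.
\end{equation*}
If $\log(ed)\le N$, then
\begin{equation*}
\sup_{\Pi\in\calP(d^{2})}\E\|\bar Y_{\nu}-\bar A\|_{\infty}\le C_{0}\ell_{N}^{\nu}\sqrt{\frac{\log(ed)}{N}}.
\end{equation*}
\end{proposition}

Neither stability nor a condition such as $d\ll N$ is needed.
The guarantee for stationary paths is of a different kind.

\begin{proposition}\label{prop:upper:stat}
Suppose that Assumption \ref{as:stat} holds.
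For all $d\ge1$ and $N\ge3$, there is an estimator $\hat A$ such that
\begin{equation*}
\sup_{\Pi\in\calP_{\alpha}(d^{2})}\E\|\hat A-\bar A\|_{\op}\le C\exp\left(-\frac{c\log N}{\log(2d\log N)}\right).
\end{equation*}
\end{proposition}

\subsection{Lower bounds for errors}
All infima below are over all estimators based on the $N$ continuous paths.
First, the logarithmic factors in Proposition \ref{prop:upper} cannot be reduced.

\begin{proposition}\label{prop:lower}
Suppose that Assumption $\nu$ holds, where $\nu\in\{1,2\}$, and fix $\gamma\in(0,1)$.
There are constants $c$ and $N_{0}$ such that, whenever
\begin{equation}\label{eq:regime}
N\ge N_{0},\qquad 2\le s\le d^{2}N^{-\gamma},\qquad s\log(ed^{2}/s)\le N^{1-\gamma},
\end{equation}
we have
\begin{equation*}
\inf_{\hat A}\sup_{\Pi\in\calP(s)}\E\|\hat A-\bar A\|_{2}^{2}\ge c\,\ell_{N}^{2\nu}\,\frac{s\log(ed^{2}/s)}{N}.
\end{equation*}
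\end{proposition}

Condition \eqref{eq:regime} asks that $\bar A$ be sparse and that the rate tend to zero, each with a polynomial margin.
For suitable $\gamma$ it covers, for example, $s\asymp d$ and $N=d^{\beta}$ with any $\beta>1$.

\begin{proposition}\label{prop:lower:stat}
Suppose that Assumption \ref{as:stat} holds.
There are constants $c$, $C$, and $d_{0}$, depending only on $\alpha$ and $L$, such that for $d\ge d_{0}$, $T\le d^{1/4}$, and $1\le N\le\exp(d^{1/4})$,
\begin{equation*}
\inf_{\hat A}\sup_{\Pi\in\calP_{\alpha}(d)}\E\bigl|\hat A^{(1,1)}-\bar A^{(1,1)}\bigr|\ge cN^{-C/\log d}.
\end{equation*}
\end{proposition}

Every law in $\calP_{\alpha}(d)$ has a diagonal mean, so sparsity does not help here.
Since $\|\cdot\|_{\infty}\le\|\cdot\|_{\op}$, the four propositions give our main result.

\begin{theorem}\label{thm:main}
Fix $T>0$, $0<\alpha<L$, and $\gamma\in(0,1)$.
\begin{enumerate}
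\item[(i)] Under Assumption $\nu$ with $\nu\in\{1,2\}$, and in the regime \eqref{eq:regime},
\begin{equation*}
\inf_{\hat A}\sup_{\Pi\in\calP(s)}\E\|\hat A-\bar A\|_{2}^{2}\asymp\left(\frac{\log N}{\log\log N}\right)^{2\nu}\frac{s\log(ed^{2}/s)}{N}.
\end{equation*}
\item[(ii)] Under Assumption \ref{as:stat}, for all sufficiently large $d$, all $d\le s\le d^{2}$, and all $3\le N\le\exp(d^{1/4})$,
\begin{equation*}
cN^{-C/\log d}\le\inf_{\hat A}\sup_{\Pi\in\calP_{\alpha}(s)}\E\|\hat A-\bar A\|_{\infty}\le CN^{-c/\log d}.
\end{equation*}
The same bounds hold for the operator norm.
\end{enumerate}
\end{theorem}

Solving the $\ell^{\infty}$ bounds for $N$ compares the three assumptions on a single class of populations.

\begin{corollary}
Let $N^{\ast}(\epsilon)$ be the least $N$ for which the minimax $\ell^{\infty}$ risk over $\calP_{\alpha}(d^{2})$ is at most $\epsilon$.
There is a constant $\epsilon_{0}$ such that, for all sufficiently large $d$ and $\exp(-d^{1/5})\le\epsilon\le\epsilon_{0}$,
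\begin{align*}
N^{\ast}(\epsilon)&\le C\epsilon^{-2}\log d\,\bigl(\log(\epsilon^{-1}\log d)\bigr)^{2\nu}&&\text{under Assumption }\nu\in\{1,2\},\\
d^{\,c\log(1/\epsilon)}\le N^{\ast}(\epsilon)&\le d^{\,C\log(1/\epsilon)}&&\text{under Assumption \ref{as:stat}}.
\end{align*}
\end{corollary}

\begin{remark}
The stationary barrier also applies to detecting an interaction.
The proof of Proposition \ref{prop:lower:stat} gives two laws $\Pi_{0},\Pi_{1}$ that cannot be reliably distinguished and whose values of $\bar A^{(1,1)}$ differ by $\Delta\ge cN^{-C/\log d}$.
Append an independent coordinate whose drift is the value of $\bar A^{(1,1)}$ under $\Pi_{0}$, and rotate it together with the first coordinate by $45$ degrees.
Then $\bar A$ is diagonal under $\Pi_{0}$ and has an off-diagonal element of size $\Delta/2$ under $\Pi_{1}$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
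We have determined how an arbitrary bounded random drift affects estimation of the population drift in high-dimensional OU models.
The answer has a consequence for study design.
Randomising or resetting the state before recording makes the required number of individuals nearly logarithmic in $d$, whereas recording individuals in equilibrium requires $d^{\Theta(\log(1/\epsilon))}$ of them.

Several questions remain.
(i) The constants in the exponents of Theorem \ref{thm:main}(ii) do not match.
(ii) We have not shown that the factors $\ell_{N}^{2}$ and $\ell_{N}^{4}$ are necessary when $d=N^{o(1)}$.
(iii) The stationary lower bound uses dense individual matrices and $T\le d^{1/4}$. It leaves open the gain from sparse individuals or much longer paths.
(iv) We have assumed continuous observation and a known diffusion coefficient.

\appendix

\section{Proofs of preliminary results}
We drop the index $i$ when only one path is involved.
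We use two standard facts.
A centred Gaussian vector $Z$ in a Hilbert space satisfies $\|Z\|_{(p)}\le\sqrt{p}\,\|Z\|_{(2)}$ for $p\ge2$.
Also, the Burkholder--Davis--Gundy inequality with its sharp order in $p$ \citep{barlow} and Minkowski's inequality give, with a universal $C$,
\begin{equation}\label{eq:bdg}
\left\|\int_{0}^{T}f(t)^{\top}\diff w(t)\right\|_{(p)}^{2}\le Cp\int_{0}^{T}\|f(t)\|_{(p)}^{2}\diff t,\qquad p\ge2.
\end{equation}

\subsection{Extrapolation to time zero}

\begin{lemma}\label{lem:Y}
Suppose that Assumption $\nu\in\{1,2\}$ holds, and condition on $A$ with $\|A\|_{\op}\le L$.
For all $m\ge1$, $p\ge2$, and $j,k$,
\begin{equation*}
\|\E Y_{\nu}-A\|_{\op}\le(C/m)^{m},\qquad\|Y_{\nu}^{(j,k)}\|_{(p)}\le Cp\,m^{\nu}.
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:kernel}, $\int|\phi|\diff t\le m$.
Let $F$ be an entire matrix-valued function with $\|F^{(k)}(0)\|_{\op}\le C^{k+1}$ for all $k$, where $F^{(k)}$ here denotes the $k$th derivative.
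Applying \eqref{eq:kernel} to its Taylor polynomial gives
\begin{equation}\label{eq:extrap}
\left\|\int\phi F\diff t-F(0)\right\|_{\op}\le m\sum_{k\ge m}\frac{C^{k+1}T^{k}}{k!}\le(C/m)^{m}.
\end{equation}
The process $x$ is centred Gaussian, and the covariance of $x(t)$ has operator norm at most $C$.
Hence, for deterministic $f$, the variable $\int f\diff x^{(k)}=\int f\diff w^{(k)}+\int f(Ax)^{(k)}\diff t$ is centred Gaussian with standard deviation at most $C\|f\|_{L^{2}}$.

Let $\nu=1$.
Then $\E[x(t)\xi^{\top}]=e^{tA}$, so $\E Y_{1}=\int\phi(t)Ae^{tA}\diff t$ and \eqref{eq:extrap} applies.
Each element of $Y_{1}$ is a product of two centred Gaussian variables with standard deviations at most $Cm$ and $1$, which gives the moment bound.

Let $\nu=2$.
Put $g(t)=\int_{0}^{t}\phi(t-t')\phi(t')\diff x(t')$ and $\Sigma_{t}=\int_{0}^{t}e^{rA}e^{rA^{\top}}\diff r$.
Since $\E[x(t)x(t')^{\top}]=e^{(t-t')A}\Sigma_{t'}$ for $t'\le t$,
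\begin{equation*}
\E[x(t)g(t)^{\top}]=\int_{0}^{t}\phi(t-t')\phi(t')\,e^{(t-t')A}(I+\Sigma_{t'}A^{\top})\diff t'.
\end{equation*}
As $\phi$ is supported on $[0,T/2]$, it follows that
\begin{equation*}
\E Y_{2}=\int_{0}^{T}A\,\E[x(t)g(t)^{\top}]\diff t=\left(\int\phi(t)Ae^{tA}\diff t\right)\left(\int\phi(t)(I+\Sigma_{t}A^{\top})\diff t\right).
\end{equation*}
We apply \eqref{eq:extrap} to both factors.
For the moments, note that $\int_{0}^{T}\|g^{(k)}(t)\|_{(2p)}^{2}\diff t\le Cp\|\phi\|_{L^{2}}^{4}\le Cp\,m^{4}$.
In the decomposition $Y_{2}^{(j,k)}=\int g^{(k)}\diff w^{(j)}+\int g^{(k)}(Ax)^{(j)}\diff t$, both terms therefore have norm at most $Cp\,m^{2}$, the first by \eqref{eq:bdg} and the second by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Local invariants of the drift}
For a matrix $A$, define
\begin{equation*}
K=A-A^{\top},\qquad W=A^{2}-AA^{\top}+(A^{\top})^{2}=K^{2}+A^{\top}A.
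\end{equation*}
These two matrices can be estimated with very small bias from any short piece of a path, wherever it starts.

\begin{lemma}\label{lem:local}
Let $m\ge4$ and $0<h\le T$.
There are signed measures $\mu_{K},\mu_{W}$ on $[0,h]^{2}$, depending only on $m$ and $h$, of total variation at most $V=C(m^{2}/h)^{3}$, with the following property.
If $x$ solves \eqref{eq:model} with a fixed $A$, $\|A\|_{\op}\le L$, and $\E[x(0)x(0)^{\top}]=\Gamma$, then for $B\in\{K,W\}$,
\begin{equation*}
\left\|\E\int x(t)x(t')^{\top}\mu_{B}(\mathrm{d}t,\mathrm{d}t')-B\right\|_{\op}\le V(1+\|\Gamma\|_{\op})(C/m)^{m}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $D_{+}$ and $D_{-}$ be the closed triangles $\{t\ge t'\}$ and $\{t\le t'\}$ in $[0,h]^{2}$.
On $D_{\pm}$ we have $\E[x(t)x(t')^{\top}]=H_{\pm}(t,t')$, where
\begin{equation*}
H_{+}(t,t')=e^{tA}\Gamma e^{t'A^{\top}}+\int_{0}^{t'}e^{(t-r)A}e^{(t'-r)A^{\top}}\diff r
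\end{equation*}
and $H_{-}$ is the same expression with upper limit $t$.
Both are entire on $\mathbb{C}^{2}$ and bounded in operator norm by $C(1+\|\Gamma\|_{\op})e^{C(|t|+|t'|)}$.
By Cauchy's estimates, they differ on $[0,T]^{2}$ from their Taylor polynomials of total degree $m-1$ by at most $(1+\|\Gamma\|_{\op})(C/m)^{m}$.
Their difference does not involve $\Gamma$:
\begin{equation*}
H_{-}(t,0)-H_{+}(t,0)=\int_{0}^{t}e^{(t-r)A}e^{-rA^{\top}}\diff r=tI+\frac{t^{2}}{2}K+\frac{t^{3}}{6}W+O(t^{4}).
\end{equation*}

Markov's inequality for a convex body $D$ of minimal width $\omega$ states that $\sup_{D}\|\nabla f\|_{2}\le4m^{2}\omega^{-1}\sup_{D}|f|$ for polynomials $f$ of degree at most $m$ \citep{wilhelmsen}.
Hence, on polynomials of degree $<m$, the functional $f\mapsto\partial_{t}^{j}f(0,0)$ has norm at most $(Cm^{2}/h)^{j}$ for the supremum norm on $D_{\pm}$.
By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\mu_{j,\pm}$ on $D_{\pm}$ with the same bound on its total variation.
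The measures $\mu_{K}=\mu_{2,-}-\mu_{2,+}$ and $\mu_{W}=\mu_{3,-}-\mu_{3,+}$ have the stated property.
\end{proof}

For stable $A$, the two invariants determine $A$ through polynomials that do not depend on the dimension.
The \emph{weight} of a polynomial in non-commuting variables is the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:poly}
For each $n\ge1$ there is a real polynomial $F_{n}$ in two non-commuting variables, depending only on $n$ and $L$, of degree at most $2n$ and weight at most $C^{n}$, such that
\begin{equation*}
\|F_{n}(K,W)-A\|_{\op}\le Ce^{-cn}\quad\text{whenever }\|A\|_{\op}\le L\text{ and }A+A^{\top}\preceq-2\alpha I.
\end{equation*}
\end{lemma}

\begin{proof}
Put $Q=A^{\top}A=W-K^{2}$ and
\begin{equation*}
\Phi(\omega)=(\im\omega I-A)^{\ast}(\im\omega I-A)=\omega^{2}I+\im\omega K+Q,\qquad\omega\in\R.
\end{equation*}
The singular values of $\im\omega I-A$ lie between $\max\{\alpha,|\omega|-L\}$ and $|\omega|+L$.
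With $\kappa=1+L^{2}$, the Hermitian matrix $E(\omega)=I-\Phi(\omega)/(\kappa(1+\omega^{2}))$ therefore has spectrum in $[0,1-\delta]$ for some $\delta=\delta(\alpha,L)\in(0,1)$.
For complex $z$ with $|z|\le1+\delta$, define
\begin{equation*}
f_{z}(\omega)=\frac{(I-zE(\omega))^{-1}}{2\pi\kappa(1+\omega^{2})},\qquad
S(z)=\int_{\R}f_{z}(\omega)\diff\omega,\qquad
\Omega(z)=\int_{0}^{\infty}\im\omega\bigl(f_{z}(\omega)-f_{z}(-\omega)\bigr)\diff\omega.
\end{equation*}
We have $\|zE(\omega)\|_{\op}\le1-\delta^{2}$ and $\|E(\omega)-E(-\omega)\|_{\op}\le C/(1+|\omega|)$.
So both integrals converge, and they are holomorphic in $z$ and bounded by $C$.
Since $\operatorname{Re}(1-\zeta)^{-1}\ge1/2$ for $|\zeta|<1$, the Hermitian part of $S(z)$ is at least $I/(4\kappa)$, and thus $\|S(z)^{-1}\|_{\op}\le4\kappa$.
By Cauchy's estimates,
\begin{equation*}
B(z):=(\Omega(z)-I/2)S(z)^{-1}=\sum_{j\ge0}B_{j}z^{j},\qquad\|B_{j}\|_{\op}\le C(1+\delta)^{-j}.
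\end{equation*}

Next, $f_{1}=\Phi^{-1}/(2\pi)$, and $(\im\omega I-A)^{-1}$ is the Fourier transform of $e^{tA}1_{\{t>0\}}$.
Plancherel's theorem gives $S(1)=\Sigma(A)$.
Moreover, $\im\omega\Phi^{-1}=A\Phi^{-1}+((\im\omega I-A)^{-1})^{\ast}$, and Fourier inversion at the jump gives $(2\pi)^{-1}\,\mathrm{p.v.}\!\int(\im\omega I-A)^{-1}\diff\omega=I/2$.
Hence $\Omega(1)=A\Sigma(A)+I/2$ and $B(1)=A$.
It follows that $\|\sum_{j\le n}B_{j}-A\|_{\op}\le Ce^{-cn}$.

Finally, $E(\omega)$ is a linear combination of $I$, $Q$, and $K$ with bounded scalar coefficients.
Those of $I$ and $Q$ are real and even in $\omega$, and that of $K$ is imaginary, odd, and $O(1/(1+|\omega|))$.
Expanding $E(\omega)^{j}$ and integrating shows that the $j$th Taylor coefficients of $S$ and $\Omega$ are real polynomials in $(K,Q)$ of degree at most $j$ and weight at most $C^{j+1}$, with coefficients depending only on $L$.
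Weight is submultiplicative and $S(0)=I/(2\kappa)$.
The Neumann series then gives the same properties, with a larger $C$, for the Taylor coefficients of $S^{-1}$, and hence for $B_{j}$.
We obtain $F_{n}$ by substituting $Q=W-K^{2}$ in $\sum_{j\le n}B_{j}$.
\end{proof}

\subsection{Likelihood ratios and hidden coordinates}

\begin{lemma}\label{lem:girsanov}
Let $f$ be a continuous, adapted, centred Gaussian vector process with $\eta:=\E\int_{0}^{T}\|f\|_{2}^{2}\diff t\le1/256$.
Let $\calE$ be the stochastic exponential of $M_{t}=\int_{0}^{t}f^{\top}\diff w$.
Then $\calE$ is a martingale, $\E\calE_{T}^{8}\le2$, and $\|\calE_{T}-1-M_{T}\|_{(2)}\le C\eta$ with a universal $C$.
\end{lemma}

\begin{proof}
Diagonalising the covariance of $f$ gives $\E e^{\beta\langle M\rangle_{T}}\le(1-2\beta\eta)^{-1/2}$ for $0\le2\beta\eta<1$, so Novikov's condition holds.
Write $\calE_{T}^{8}=e^{8M_{T}-64\langle M\rangle_{T}}e^{60\langle M\rangle_{T}}$.
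The Cauchy--Schwarz inequality gives $\E\calE_{T}^{8}\le(1-240\eta)^{-1/4}\le2$.
By \eqref{eq:bdg}, $\|\calE_{t}-1\|_{(4)}^{2}\le C\int_{0}^{T}\|\calE_{r}\|_{(8)}^{2}\|f(r)\|_{(8)}^{2}\diff r\le C\eta$.
Since $\calE_{T}-1-M_{T}=\int_{0}^{T}(\calE_{t}-1)f^{\top}\diff w$, its second moment is at most $\int_{0}^{T}\|\calE_{t}-1\|_{(4)}^{2}\|f(t)\|_{(4)}^{2}\diff t\le C\eta^{2}$.
\end{proof}

The next lemma shows that a coordinate mixed among many decoys is nearly as good as unobserved.

\begin{lemma}\label{lem:hide}
Let $\mathbb{Q}$ be a product law of $(V,z_{1},\dots,z_{D})$, and let $\mathbb{P}$ have density $\Lambda$ with $\E_{\mathbb{Q}}\Lambda^{3}\le2$.
Draw $(V,z_{1},\dots,z_{D})$ from $\mathbb{P}$.
Independently for each $j$, put $z_{j}$ at a uniformly random position in a list of length $R$ whose other items are independent draws from the $\mathbb{Q}$-law of $z_{j}$.
Let $O$ consist of $V$ and the $D$ lists.
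Then every $S=S(V,z_{1},\dots,z_{D})$ in $L^{4}(\mathbb{P})$ satisfies, with a universal $C$,
\begin{equation*}
\bigl\|\E[S|O]-\E[S|V]\bigr\|_{(2)}^{2}\le C(D/R)^{1/3}\|S\|_{(4)}^{2}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $F=S-\E[S|V]$, so that $\E_{\mathbb{Q}}[F\Lambda|V]=0$.
For a vector of positions $\sigma\in\{1,\dots,R\}^{D}$, let $F_{\sigma}$ and $\Lambda_{\sigma}$ be $F$ and $\Lambda$ evaluated at $V$ and the selected items.
Let $\tilde{\mathbb{Q}}$ be the law of $O$ under which $V$ and all items are independent with their $\mathbb{Q}$-laws.
The joint density of the true positions and $O$ is $R^{-D}\Lambda_{\sigma}$, so
\begin{equation*}
\E\bigl|\E[F|O]\bigr|=\E_{\tilde{\mathbb{Q}}}\Bigl|R^{-D}\sum_{\sigma}F_{\sigma}\Lambda_{\sigma}\Bigr|.
\end{equation*}
If $\sigma$ and $\sigma'$ differ in every coordinate, their summands are conditionally independent and centred given $V$.
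The proportion of all other pairs is at most $D/R$.
Hence the square of the right-hand side is at most
\begin{equation*}
\frac{D}{R}\E_{\mathbb{Q}}[F^{2}\Lambda^{2}]=\frac{D}{R}\E_{\mathbb{P}}[F^{2}\Lambda]\le\frac{D}{R}\|F\|_{(4)}^{2}(\E_{\mathbb{Q}}\Lambda^{3})^{1/2}.
\end{equation*}
We conclude by applying $\|Z\|_{(2)}^{2}\le\|Z\|_{(1)}^{2/3}\|Z\|_{(4)}^{4/3}$ to $Z=\E[F|O]$, since $\|Z\|_{(4)}\le\|F\|_{(4)}\le2\|S\|_{(4)}$.
\end{proof}

We now build the small system to be hidden.
The variable $S$ below is the score for a symmetric coupling of two copies of it.

\begin{lemma}\label{lem:block}
Let $\nu\in\{1,2\}$, $m\ge2$, and $a_{0}\in(0,1]$.
There is an OU process $z$ of dimension at most $2m^{2}$, started as in Assumption $\nu$, with the following properties.
\begin{enumerate}
\item[(a)] Its drift matrix $G$ has zero diagonal and $\|G\|_{2}^{2}\le2a_{0}^{2}$.
\item[(b)] It has a distinguished coordinate $v$, with driving Wiener process $w$, and a linear output $u=\mathbf{c}^{\top}z$ in which $v$ has coefficient $1$.
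Here $\|\mathbf{c}\|_{2}\le M:=m^{C_{1}m}$, where $C_{1}$ depends only on $T$ and $a_{0}$.
\item[(c)] If primes denote an independent copy, then $S=\int_{0}^{T}u'\diff w+\int_{0}^{T}u\diff w'$ satisfies
\begin{equation*}
\|S\|_{(4)}\le CM,\qquad\bigl\|\E[S|v,v']\bigr\|_{(2)}\le Cm^{-\nu}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi=\phi_{m,T}/\phi_{m,T}(0)$.
By \eqref{eq:kernel}, $\psi(0)=1$, $|\psi|\le1$, and $\|\psi\|_{L^{2}}^{2}=T/m^{2}$.
Write $\psi(t)=\sum_{r<m}\psi_{r}t^{r}/r!$; Markov's inequality on $[0,T]$ gives $|\psi_{r}|\le(2m^{2}/T)^{r}$.
Let $(Jf)(t)=\int_{0}^{t}f(t')\diff t'$ and $\Psi=\sum_{r<m}\psi_{r}J^{r}$, so that $\Psi1=\psi$.
Put $a=a_{0}/m$.
In both constructions below, (a) and (b) are immediate from these bounds.
The bound on $\|S\|_{(4)}$ follows from \eqref{eq:bdg}, because the covariance of $z(t)$ has operator norm at most $C$.
It remains to bound $\E[S|v,v']$.

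(Case $\nu=1$.)
Take the chain $\diff z_{0}=\diff w_{0}$ and $\diff z_{r}=az_{r-1}\diff t+\diff w_{r}$ for $1\le r<m$, with
\begin{equation*}
v=z_{0},\qquad u=\sum_{r<m}\psi_{r}a^{-r}z_{r}.
\end{equation*}
Then $u-\Psi v$ is centred and independent of $v$, and $w=v-v(0)$.
Hence $\E[S|v,v']=\int\Psi v'\diff w+\int\Psi v\diff w'$.
Since $(\Psi v)(t)=\psi(t)v(0)+\int_{0}^{t}\psi(t-t')\diff w(t')$, each integral has second moment at most $(1+T)\|\psi\|_{L^{2}}^{2}\le Cm^{-2}$.

(Case $\nu=2$.)
Take coordinates $z_{l,r}$ with $0\le l<m$ and $0\le r\le m$.
With the convention $z_{m,r}=0$, let
\begin{gather*}
\diff z_{l,0}=az_{l+1,0}\diff t+\diff w_{l,0},\qquad\diff z_{l,r}=az_{l,r-1}\diff t+\diff w_{l,r}\quad(r\ge1),\\
v=z_{0,0},\qquad u=\sum_{l,r<m}\psi_{l}\psi_{r}a^{-l-r}(z_{l,r}-z_{l+1,r+1}).
\end{gather*}
Up to linear functionals of the $w_{l,r}$ with $r\ge1$, we have $z_{l,r}=a^{r}J^{r}z_{l,0}$.
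In the same sense, $z_{l,r}-z_{l+1,r+1}=a^{r}J^{r}w_{l,0}$ and $u=\Psi\sum_{l<m}\psi_{l}a^{-l}w_{l,0}$.
Also $v=\sum_{l<m}a^{l}J^{l}w_{l,0}$, so for deterministic $f$,
\begin{equation}\label{eq:fdv}
\int f\diff v=\sum_{l<m}a^{l}\int(J^{\ast})^{l}f\diff w_{l,0},\qquad\E\left[u(t)\int f\diff v\right]=(\Psi J\Psi^{\ast}f)(t).
\end{equation}
The operator $J+J^{\ast}$ has the constant kernel $1$.
Therefore, for deterministic $f$ and $g$,
\begin{equation}\label{eq:rankone}
\E\left[S\int f\diff v\int g\diff v'\right]=\langle f,\Psi J\Psi^{\ast}g\rangle+\langle g,\Psi J\Psi^{\ast}f\rangle=\langle f,\Psi(J+J^{\ast})\Psi^{\ast}g\rangle=\langle f,\psi\rangle\langle g,\psi\rangle.
\end{equation}

The variable $S$ is an $L^{2}$ limit of sums of products of a linear functional of $z$ and one of $z'$.
By Gaussianity and independence, $\E[S|v,v']$ thus lies in the closure of the finite sums $F=\sum_{j}\int f_{j}\diff v\int g_{j}\diff v'$.
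By \eqref{eq:fdv}, $\E[F|w,w']=\sum_{j}\int f_{j}\diff w\int g_{j}\diff w'$, so $\|F\|_{(2)}$ is at least the $L^{2}([0,T]^{2})$-norm of $\sum_{j}f_{j}\otimes g_{j}$.
Now \eqref{eq:rankone} gives $|\E[SF]|\le\|\psi\|_{L^{2}}^{2}\|F\|_{(2)}$.
Hence $\|\E[S|v,v']\|_{(2)}\le T/m^{2}$.
\end{proof}

\section{Proofs of main results}

\subsection{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
For $m=\lceil\ell_{N}\rceil$ we have $(C/m)^{m}=N^{-1+o(1)}\le CN^{-1/2}$.
Let $Z$ be any element of $\bar Y_{\nu}-\bar A$.
Lemma \ref{lem:Y} and Bernstein's inequality for subexponential variables \citep[Theorem 2.8.1]{vershynin} give
\begin{equation}\label{eq:moment}
\|Z\|_{(p)}\le Cm^{\nu}\left(\sqrt{\frac pN}+\frac pN\right)\le C\ell_{N}^{\nu}\sqrt{\frac pN},\qquad2\le p\le2N.
\end{equation}
Take $p=2\log(ed^{2}/s)$, and choose $C_{0}$ so that $\|Z\|_{(p)}\le\lambda/e$.
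On the support of $\bar A$, the error of soft-thresholding is at most $|Z|+\lambda$, whose second moment is at most $4\lambda^{2}$.
Off the support the error is $(|Z|-\lambda)_{+}$, and
\begin{equation*}
\E(|Z|-\lambda)_{+}^{2}\le\lambda^{2-p}\E|Z|^{p}\le\lambda^{2}e^{-p}\le\lambda^{2}s/d^{2}.
\end{equation*}
Summing over the elements gives the first claim.
The second follows from $\E\|\bar Y_{\nu}-\bar A\|_{\infty}\le d^{2/p}\max_{Z}\|Z\|_{(p)}$ and \eqref{eq:moment} with $p=2\log(ed)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper:stat}]
Fix $n\ge1$.
Let $h=T/(2n)$ and $m=C_{2}nd$, where $C_{2}$ is a large integer.
For $1\le j\le2n$ and $B\in\{K,W\}$, use the measures of Lemma \ref{lem:local} to define
\begin{equation*}
Z_{j,B}=\int x((j-1)h+t)\,x((j-1)h+t')^{\top}\mu_{B}(\mathrm{d}t,\mathrm{d}t').
\end{equation*}
In the polynomial $F_{n}$ of Lemma \ref{lem:poly}, replace each monomial $B_{1}\cdots B_{k}$, where $B_{j}\in\{K,W\}$, by $Z_{1,B_{1}}\cdots Z_{k,B_{k}}$.
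Thus each factor uses its own time window.
Call the result $Y$, and let $\hat A$ be the average of $Y$ over the $N$ paths.

Condition on $A$, and let $(\mathcal{F}_{t})$ be the filtration of $x$.
Since $\|\Sigma(A)\|_{\op}\le C$, we have $\|1+\|x(t)\|_{2}^{2}\|_{(4n)}\le Cnd$.
The total variation in Lemma \ref{lem:local} is $V\le Cm^{6}n^{3}$.
Put $U=m^{11}$.
If $C_{2}$ is large, then $U$ exceeds $CVnd$, $\|K\|_{\op}$, and $\|W\|_{\op}$.
Lemma \ref{lem:local} and the Markov property give
\begin{equation*}
\|Z_{j,B}\|_{(4n)}\le U,\qquad\Bigl\|\,\bigl\|\E[Z_{j,B}|\mathcal{F}_{(j-1)h}]-B\bigr\|_{\op}\Bigr\|_{(4n)}\le U(C/m)^{m}.
\end{equation*}
Abbreviate $Z_{j}=Z_{j,B_{j}}$, and write
\begin{equation*}
Z_{1}\cdots Z_{k}-B_{1}\cdots B_{k}=\sum_{j=1}^{k}Z_{1}\cdots Z_{j-1}(Z_{j}-B_{j})B_{j+1}\cdots B_{k}.
\end{equation*}
Condition the $j$th term on $\mathcal{F}_{(j-1)h}$ and apply H\"older's inequality.
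The expectation of the sum then has operator norm at most $2nU^{2n}(C/m)^{m}$.
Summing over the monomials, we get
\begin{equation*}
\|\E Y-F_{n}(K,W)\|_{\op}\le2nC^{n}m^{22n}(C/m)^{m}\le e^{-n}
\end{equation*}
for $C_{2}$ large enough, because $m\ge C_{2}n$.
H\"older's inequality also gives $\|Y\|_{(2)}\le C^{n}U^{2n}\le(2nd)^{C_{3}n}$ for some $C_{3}\ge1$.

These bounds are uniform in $A$.
Averaging over $\Pi$ and using Lemma \ref{lem:poly} and the independence of the paths, we obtain
\begin{equation*}
\E\|\hat A-\bar A\|_{\op}\le Ce^{-cn}+(2nd)^{C_{3}n}N^{-1/2}.
\end{equation*}
Choose $n=\lfloor\log N/(4C_{3}\log(2d\log N))\rfloor$.
Then $n\le\log N$, so the last term is at most $N^{-1/4}$ and the claim follows.
If this choice gives $n=0$, the estimator $\hat A=0$ satisfies the claim.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
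Throughout, $N_{0}$ is taken large enough for the stated inequalities to hold.

(Step i: construction.)
Fix $a_{0}\in(0,1]$ with $\sqrt2a_{0}\le L/2$ and $4T(1+T)a_{0}^{2}\le1/256$.
Let $m=\lfloor c_{1}\ell_{N}\rfloor$, with $c_{1}$ so small that $M=m^{C_{1}m}\le N^{\gamma/100}$.
Set
\begin{equation*}
R=\lceil N^{\gamma/8}\rceil,\qquad q=\lfloor d/(2m^{2}R)\rfloor.
\end{equation*}
Since $d\ge N^{\gamma/2}$ by \eqref{eq:regime}, we have $q\ge dN^{-\gamma/6}$.

Take $q$ independent copies of the system of Lemma \ref{lem:block}, called blocks.
Their distinguished coordinates $v_{1},\dots,v_{q}$ are called visible, and their other coordinates hidden.
Let $u_{1},\dots,u_{q}$ be their outputs.
For a symmetric $q\times q$ matrix $X$ with zero diagonal and
\begin{equation}\label{eq:Xsmall}
\|X\|_{2}^{2}\le m^{4}N^{-\gamma},
\end{equation}
add $\sum_{k}X^{(j,k)}u_{k}$ to the drift of $v_{j}$ for each $j$.
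The resulting drift matrix has operator norm at most $\sqrt2a_{0}+M\|X\|_{2}\le L$.

We embed this system in $\R^{d}$ at random, independently for each individual.
The visible coordinates occupy the first $q$ places.
Each hidden coordinate has its own fixed group of $R$ places and occupies a uniformly random one of them.
Every remaining place carries an independent Wiener process, started as in Assumption $\nu$.
Finally, all places after the first $q$ are multiplied by independent uniform signs.

This defines a law $\Pi_{X}$ of the drift matrix, and Assumption $\nu$ holds.
The diagonal of the drift is zero, and the random signs annihilate the mean of every other element outside the first $q$ rows and columns.
Since $v_{k}$ has coefficient $1$ in $u_{k}$, the mean of $\Pi_{X}$ is $X$ padded with zeros.

(Step ii: divergence.)
Let $\mathbb{P}_{X}$ be the law of one observed path.
The signs are a randomisation that does not depend on $X$, so we may omit them when bounding divergences from above.
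In this step, expectations are under $X=0$.
Let $O_{j}$ consist of $v_{j}$ and the groups belonging to block $j$, and let $O=(O_{1},\dots,O_{q})$.
The other places carry no information.

Apply Lemma \ref{lem:girsanov} to $f=Xu$, for which $\eta\le CM^{2}\|X\|_{2}^{2}$.
By Girsanov's theorem, the likelihood ratio of $O$ is $\E[\calE_{T}|O]$.
The linear term of $\calE_{T}$ is $\sum_{j<k}X^{(j,k)}S_{jk}$, where $S_{jk}$ is the variable $S$ of Lemma \ref{lem:block} for blocks $j$ and $k$.
By independence, $\E[S_{jk}|O]=\E[S_{jk}|O_{j},O_{k}]$.
This variable is centred given either $O_{j}$ or $O_{k}$, because $S_{jk}$ is linear in each block.
Hence distinct pairs $\{j,k\}$ give orthogonal terms, and
\begin{equation*}
\chi^{2}(\mathbb{P}_{X}\|\mathbb{P}_{0})\le\|X\|_{2}^{2}\,\bigl\|\E[S_{12}|O_{1},O_{2}]\bigr\|_{(2)}^{2}+CM^{4}\|X\|_{2}^{4}.
\end{equation*}

Let $\mathbb{Q}$ be the law of two blocks with the drift removed; it is a product law.
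By the choice of $a_{0}$ and Lemma \ref{lem:girsanov}, the density $\Lambda$ of the two blocks satisfies $\E_{\mathbb{Q}}\Lambda^{3}\le2$.
We apply Lemma \ref{lem:hide} with $V=(v_{1},v_{2})$ and $D\le4m^{2}$, and then Lemma \ref{lem:block}(c).
This gives
\begin{equation}\label{eq:chi}
\chi^{2}(\mathbb{P}_{X}\|\mathbb{P}_{0})\le C\|X\|_{2}^{2}\left(m^{-2\nu}+M^{2}(m^{2}/R)^{1/3}+M^{4}\|X\|_{2}^{2}\right)\le Cm^{-2\nu}\|X\|_{2}^{2},
\end{equation}
where the last inequality uses $M\le N^{\gamma/100}$, $R\ge N^{\gamma/8}$, and \eqref{eq:Xsmall}.

(Step iii: packing.)
Let $k=\lfloor s/2\rfloor$ and $q'=q(q-1)/2$.
By \eqref{eq:regime},
\begin{equation*}
q'/k\ge(d^{2}/s)N^{-\gamma/2}\ge(d^{2}/s)^{1/2}\ge N^{\gamma/2}.
\end{equation*}
For $q'\ge4k$, a set of size $q'$ has a family of $k$-subsets with pairwise symmetric differences of size at least $k/2$ and with log-cardinality at least $(k/5)\log(q'/k)$ \citep[Lemma 4.10]{massart}.
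Here this log-cardinality is at least $cs\log(ed^{2}/s)$.

Regard the subsets as graphs on $q$ vertices, and let $X$ run over their adjacency matrices multiplied by $\theta$, where
\begin{equation*}
\theta^{2}=c_{2}m^{2\nu}\log(ed^{2}/s)/N,\qquad c_{2}\le1.
\end{equation*}
Then $\|X\|_{0}\le s$ and \eqref{eq:Xsmall} holds, so $\Pi_{X}\in\calP(s)$.
These matrices and $X=0$ have pairwise squared distances at least $k\theta^{2}$.
By \eqref{eq:chi}, the Kullback--Leibler divergence of $\mathbb{P}_{X}^{\otimes N}$ from $\mathbb{P}_{0}^{\otimes N}$ is at most $Cc_{2}s\log(ed^{2}/s)$.
For small $c_{2}$, this is less than one sixteenth of the log-cardinality.
Fano's method \citep[Theorem 2.5]{tsybakov} bounds the minimax squared error below by $cs\theta^{2}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower:stat}]
In this proof, constants depend only on $\alpha$ and $L$.
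Put $a=(\alpha+L)/2$ and $q=d-1$.

(Step i: time reversal.)
For $b\in\R^{q}$, define
\begin{equation*}
F_{b}=\begin{bmatrix}-a&0\\2ab&-aI\end{bmatrix},\qquad
\Sigma_{b}=\frac{1}{2a}\begin{bmatrix}1&b^{\top}\\b&I+2bb^{\top}\end{bmatrix},\qquad
A_{b}=\Sigma_{b}F_{b}^{\top}\Sigma_{b}^{-1}.
\end{equation*}
Direct multiplication gives $F_{b}\Sigma_{b}+\Sigma_{b}F_{b}^{\top}=-I$, and hence $A_{b}\Sigma_{b}+\Sigma_{b}A_{b}^{\top}=-I$.
So $\Sigma_{b}$ is the stationary covariance for both drifts.
Since $e^{tA_{b}}\Sigma_{b}=(e^{tF_{b}}\Sigma_{b})^{\top}$, the map $x(\cdot)\mapsto x(T-\cdot)$ sends the stationary process with drift $A_{b}$ to the one with drift $F_{b}$.

We also have $A_{b}=-F_{b}-\Sigma_{b}^{-1}$.
With $\beta=\|b\|_{2}^{2}$, the Schur complement formula gives $(\Sigma_{b}^{-1})^{(1,1)}=2a(1+2\beta)/(1+\beta)$, so
\begin{equation}\label{eq:A11}
A_{b}^{(1,1)}=-3a+\frac{2a}{1+\beta}.
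\end{equation}
For small $b$ we have $\|A_{b}+aI\|_{\op}\le C\|b\|_{2}$.
Thus there is a constant $\beta_{0}\in(0,1]$ such that $\|A_{b}\|_{\op}\le L$ and $A_{b}+A_{b}^{\top}\preceq-2\alpha I$ whenever $\beta\le\beta_{0}$.

(Step ii: two populations.)
Fix $n\ge1$.
Let $\tau_{0}$ and $\tau_{1}$ be the probability measures that put mass $2^{1-n}\binom nj$ at $j\beta_{0}/n$ for even and for odd $j\in\{0,\dots,n\}$, respectively.
Their difference $\tau=\tau_{0}-\tau_{1}$ is a multiple of an $n$th finite difference, so it annihilates polynomials of degree $<n$.

For $\iota\in\{0,1\}$, let $\Pi_{\iota}$ be the law of $A_{b}$ with $b=\sqrt\beta\,\theta$, where $\beta\sim\tau_{\iota}$ and $\theta$ is independent and uniform on $\{\pm q^{-1/2}\}^{q}$.
By symmetry under sign changes, the means of $\Pi_{0}$ and $\Pi_{1}$ are diagonal, so both laws belong to $\calP_{\alpha}(d)$.
By \eqref{eq:A11}, their values of $\bar A^{(1,1)}$ differ by
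\begin{equation}\label{eq:gap}
\Delta=2a\,2^{1-n}\sum_{j=0}^{n}\binom nj\frac{(-1)^{j}}{1+j\beta_{0}/n}=2a\,2^{1-n}\frac{n!\,(\beta_{0}/n)^{n}}{\prod_{j=0}^{n}(1+j\beta_{0}/n)}\ge e^{-Cn}.
\end{equation}

(Step iii: total variation.)
Let $\delta$ be the total variation distance between the laws of one path under $\Pi_{0}$ and $\Pi_{1}$.
By Step i, we may compute it with $F_{b}$ in place of $A_{b}$.
The stationary process with drift $F_{b}$ can be written as $(y,z)$ with
\begin{equation*}
z(t)=z_{0}(t)+b\,\eta(t),\qquad\eta(t)=2a\int_{-\infty}^{t}e^{-a(t-r)}y(r)\diff r,
\end{equation*}
where $y$ and $z_{0}$ are independent stationary OU processes with drifts $-a$ and $-aI$.
Revealing the whole past of $y$ can only increase the distance.
Given $y$, the law of $z$ on $[0,T]$ is a Gaussian shift of that of $z_{0}$, with density
\begin{gather*}
\Lambda_{b}=\exp\left(b^{\top}G-\tfrac12\varrho\|b\|_{2}^{2}\right),\\
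G=2a\eta(0)z(0)+2a\int_{0}^{T}y\,(\mathrm{d}z+az\diff t),\qquad\varrho=2a\eta(0)^{2}+4a^{2}\int_{0}^{T}y^{2}\diff t.
\end{gather*}
Under $b=0$ and given $y$, we have $G\sim\calN(0,\varrho I)$, so $\E[\Lambda_{b}\Lambda_{b'}|y]=\exp(\varrho\,b^{\top}b')$.
Let $\rho=\theta^{\top}\theta'$ for independent copies $\theta,\theta'$.
The Cauchy--Schwarz inequality gives
\begin{equation*}
4\delta^{2}\le\E\iint\exp\left(\varrho\rho\sqrt{\beta\beta'}\right)\tau(\mathrm{d}\beta)\,\tau(\mathrm{d}\beta').
\end{equation*}
In the Taylor expansion of the exponential, all terms of order $<2n$ vanish: the odd ones by the symmetry of $\rho$, and the even ones by the choice of $\tau$.
The total variation of $\tau$ is $2$.
With $\zeta=\beta_{0}\varrho|\rho|$, we therefore have
\begin{equation}\label{eq:tv}
\delta^{2}\le\frac{\E[\zeta^{2n}e^{\zeta}]}{(2n)!}\le\frac{\|\zeta\|_{(4n)}^{2n}\,(\E e^{2\zeta})^{1/2}}{(2n)!}.
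\end{equation}

The variable $\varrho$ is the squared norm of a centred Gaussian vector in $\R\oplus L^{2}[0,T]$.
The covariance of this vector has trace at most $C(1+T)$.
Its operator norm is at most $C$, because the spectral density of $y$ is bounded.
Thus $\|\varrho\|_{(p)}\le Cp(1+T)$ and, if $\beta_{0}$ was chosen small enough, $\E e^{r\varrho}\le e^{Cr(1+T)}$ for $0\le r\le2\beta_{0}$.
The variable $\rho$ is an average of $q$ independent signs and is independent of $\varrho$.
It satisfies $\|\rho\|_{(p)}\le\sqrt{p/q}$ and $\E e^{r|\rho|}\le2e^{r^{2}/(2q)}$.
For $T\le d^{1/4}$, it follows that
\begin{equation*}
\E e^{2\zeta}\le2e^{C(1+T)^{2}/q}\le C,\qquad\|\zeta\|_{(4n)}\le Cn(1+T)\sqrt{n/q}.
\end{equation*}
Using $(2n)!\ge(2n/e)^{2n}$ in \eqref{eq:tv}, we obtain $\delta^{2}\le(Cn/\sqrt d)^{n}$.

(Step iv: conclusion.)
Take $n=\lceil10\log(2N)/\log d\rceil$.
Since $\log N\le d^{1/4}$, we have $Cn/\sqrt d\le d^{-1/5}$ for $d\ge d_{0}$, and so $\delta\le d^{-n/10}\le1/(2N)$.
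The laws of the $N$ paths under $\Pi_{0}$ and $\Pi_{1}$ are then within total variation distance $1/2$.
By Le Cam's two-point method, every estimator of $\bar A^{(1,1)}$ has expected absolute error at least $\Delta/8$ under one of them.
By \eqref{eq:gap} and the choice of $n$, this is at least $cN^{-C/\log d}$.
\end{proof}

\end{document}
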